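# Distribution-Free Selection among Many Dependent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must find the best of K actions from n independent observations of all their payoffs. Payoffs lie in [0,1] and may be dependent across actions in any way. The best mean is known to exceed all others by at least d. We determine the minimax probability of error as d → 0 and nd² → ∞. If (log K)/(nd²) stays bounded below 1/2, its ratio to the exact value for two actions tends to one, so exponentially many additional actions are free. If it stays bounded above 1/2, the ratio diverges, and we derive the exponent of the error. One explicit rule attains these values. Fictitious play does not: for small d and large enough n it fails to attain minimax risk for every K ≥ 3, even with binary payoffs.

**Keywords:** selection procedure, indifference zone, minimax risk, fictitious play, dependent actions, foregone payoffs.

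**JEL classification numbers:** D81, D83, C44.

## 1 Introduction

How much harder is it to find the best action when there are many actions instead of two? We ask this for a decision maker who has no prior and who has seen what every action would have paid in n independent instances. Examples are forecasters evaluated on the same events, investments exposed to the same shocks, and policies simulated on the same scenarios. In each case payoffs are dependent across actions, and the form of the dependence is unknown.

We use the criterion of Bechhofer (1954) and Sobel and Huyett (1957). The best mean exceeds every other mean by at least a given d. A rule is judged by its largest probability of missing the best action.

For two actions the problem is solved. Schlag (2007) shows that *binomial fictitious play* attains minimax risk in every sample. This rule rounds payoffs randomly to 0 or 1 and then picks the higher average. The value is a binomial tail of size roughly exp(−nd²/2); see also Tamhane (1980) for binary matched pairs. Schlag extends the optimality of the rule to any number of independent actions. He shows by example that his argument fails for three or more dependent actions, and leaves open whether fictitious play is then still minimax.

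Other exact results also restrict the dependence, for instance to the multinomial case (Kesten and Morse, 1959). Procedures for correlated alternatives use the Bonferroni inequality or assume a special covariance structure (Clark and Yang, 1986; Nelson and Matejcik, 1995). Saad et al. (2023) adapt to unknown covariances under sequential sampling. Joo (2025) characterizes minimax regret for normal observations with a given covariance matrix, and finds that picking the highest average need not be optimal. To our knowledge, the value of the selection problem under unrestricted dependence has not been determined.

The natural guess is that each additional action adds to the risk, since it has its own chance of looking best by luck. We find that this cost can be avoided over a wide range. Let d → 0 and nd² → ∞.

* If log K ≤ (1/2 − η)nd² for a fixed η > 0, the minimax risk divided by the two-action value tends to one. The statement concerns the probabilities themselves, not only their logarithms.
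* If log K ≥ (1/2 + η)nd², the ratio diverges. The risk then has the exponent that independent actions produce.

So for small d the sample needed for error δ is governed by two actions when δ is below 1/K, and by K independent actions otherwise. Suppose δ ≤ K^{−1−η}, and δ is also below a fixed power of d. Then K dependent actions require at most **two more observations** than two actions.

Binomial fictitious play does not have these properties. For small d and large enough n it is not minimax for any K ≥ 3, which answers Schlag's question for this loss. At δ = 1/K it needs, in the limit, about 46% more observations than necessary.

The rule we propose rests on one observation. An inferior action that looks good because it was the luckiest of many has similar actions close behind it. The best action is truly ahead of similar actions by d. Our rule therefore compares two negatively related actions by their averages plus their leads over their respective "twins".

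Several ideas in the proof come from elsewhere. Random rounding goes back to Cucconi (1968) and is used here as in Schlag (2007). That the gap between winner and runner-up can replace a multiplicity correction is known from rank verification (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Sood, 2025). We count vectors with obtuse angles as in Rankin (1955). We pass to normal variables by Lindeberg's method with smoothed maxima (Chatterjee, 2005; Chernozhukov et al., 2013). The exponent for independent actions is familiar from orthogonal signalling (Gallager, 1968). What is new is the rule and the proof that it copes with every form of dependence.

Our constants are not optimized and give no guidance for small samples. The gap d must be known. We make no claim about minimax regret, or about problems in which several actions are within d of the best.

Section 2 contains the model and Section 3 the two rules. Section 4 proves the main result, Section 5 derives its consequences, and Section 6 concludes. Three technical arguments are in the appendix.

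## 2 Choice among K Actions

There are K ≥ 2 actions. The vector of their payoffs has an unknown distribution P on [0,1]^K with means μ₁,…,μ_K. Given d > 0, the decision maker knows only that some action a, the *best* one, satisfies

$$\mu_a\ge \mu_j+d\qquad\text{for all } j\ne a. \tag{1}$$

She observes n independent payoff vectors and then chooses an action, possibly at random. For a strategy σ, let R(σ) be the supremum of the probability of not choosing a, over all P satisfying (1). The *value of minimax risk* is R_K = R_K(n,d) = inf_σ R(σ).

The value is nonincreasing in n. It is nondecreasing in K, as one can add actions that always pay 0.

Both of our strategies first replace each payoff y independently by +1 with probability y and by −1 otherwise. Call the resulting vectors Y¹,…,Yⁿ ∈ {−1,1}^K, and let Y denote a generic one. We write

$$X_j=\frac1{\sqrt n}\sum_{r=1}^nY_j^r,\qquad h=EX,\qquad Z=X-h,\qquad \Gamma_{ij}=E\,Y_iY_j,\qquad \hat\Gamma_{ij}=\frac1n\sum_{r=1}^nY_i^rY_j^r .$$

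Thus (1 − Γ_{ij})/2 is the probability that actions i and j disagree. We also use

$$x=nd^2,\qquad k=\log K,\qquad \varepsilon=2\sqrt x,\qquad t=\sqrt{2k},\qquad \tau=\max\{d^{1/7},x^{-1/2}\}.$$

Condition (1) says that h_a ≥ h_j + ε for all j ≠ a.

**Standing assumption.** Unless stated otherwise, d ≤ d₀ and x ≥ x₀, where d₀ is a sufficiently small and x₀ a sufficiently large absolute constant. Hence τ is small. The letters c and C denote positive absolute constants that may change from line to line, and O(·) has the corresponding meaning.

We use the following result of Schlag (2007, Proposition 2 and Section 4.4). With S binomial with parameters n and (1+d)/2,

$$R_2(n,d)=\Pr(S<n/2)+\tfrac12\Pr(S=n/2). \tag{2}$$

Moreover, if μ_a ≥ μ_j + d, then Pr(X_j > X_a) + ½Pr(X_j = X_a) ≤ R₂(n,d).

**Lemma 1** *(i) For all n ≥ 1 and d ∈ (0,1),*

$$R_2(n+2,d)\le(1-d^2)R_2(n,d)\qquad\text{and}\qquad -\partial_d\log R_2(n,d)\ge nd .$$

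*(ii) exp(−x/2 − Cτx) ≤ R₂ ≤ exp(−x/2).*

**Proof.** Part (i). The values at n = 2m−1 and n = 2m coincide. Conditioning on the first 2m−1 observations gives

$$R_2(2m-1,d)-R_2(2m+1,d)=d\binom{2m-1}{m}\Big(\frac{1-d^2}{4}\Big)^m .$$

Each of these differences is less than 1−d² times the preceding one. Summing them proves the first claim.

As a function of d, R₂(2m−1,d) is proportional to ∫_d^1(1−u²)^{m−1}du. Inserting the factor u/d bounds this integral by (1−d²)^m/(2md). The second claim follows.

Part (ii). The upper bound is Hoeffding's inequality. The lower bound follows from Lemma 3 in Appendix A. ■

## 3 Two Strategies

### 3.1 Binomial Fictitious Play

Binomial fictitious play σ^b chooses uniformly among the actions that maximize X_j.

**Proposition 1** *(i) If k ≤ 2x then*

$$\exp\Big(-\frac{(2x-k)^2}{8x}-C\tau x\Big)\le R(\sigma^b)\le \exp\Big(-\frac{(2x-k)^2}{8x}\Big).$$

*(ii) If K ≥ 3 then R(σ^b) ≥ (1 + d²/200)R₂.*

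*Both lower bounds hold already for binary payoffs.*

**Proof.** Part (i). An error implies max_j Z_j − Z_a ≥ ε. Hoeffding's lemma gives E exp(λZ_j) ≤ exp(λ²/2). By Hölder's inequality, for ρ ∈ (0,1) and λ > 0,

$$E\,e^{\lambda(\max_jZ_j-Z_a)}\le K^\rho\exp\Big(\frac{\lambda^2}{2\rho(1-\rho)}\Big).$$

Markov's inequality with λ = ερ(1−ρ) and ρ = (2x−k)/(4x) yields the upper bound, which is trivial when k = 2x. The lower bound is Lemma 4 in Appendix A with α = (ε²−t²)/(ε²+t²).

Part (ii). Let all actions but the first three pay 0. The first three pay (1,1,0) and (1,0,1) with probability ρ = d/(16n) each. Call these outcomes rare. Otherwise they pay (1,0,0) or (0,1,1), with conditional probabilities (1+d′)/2 and (1−d′)/2, where d′ = (d−ρ)/(1−2ρ). Action 1 then leads the next two by exactly d. Also d′ ≥ d/2 and d − d′ ≥ ρ/2.

Given no rare outcome, σ^b errs with probability at least R₂(n,d′). Given exactly one, it errs with probability R₂(n−1,d′) ≥ R₂(n,d′). Two or more occur with probability at most 2n²ρ² = d²/128. By Lemma 1(i), R₂(n,d′) ≥ (1 + d²/64)R₂(n,d). Multiplying the two factors proves the claim. ■

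### 3.2 The Twin Rule

Fix ϑ = 1/2000. For distinct actions a and b, call j ∉ {a,b} a *twin of b relative to a* if

$$\big|\hat\Gamma_{aj}-\hat\Gamma_{ab}\big|\le\tau\quad\text{and}\quad\hat\Gamma_{bj}\ge\hat\Gamma_{ab}^2-\tau, \tag{3}$$

or if

$$\hat\Gamma_{bj}\ge1-3\vartheta. \tag{4}$$

Condition (3) says that j is related to a in about the same way as b is, and that j and b are not negatively related once a is accounted for. Condition (4) says that j is nearly a copy of b. The *lead* of b relative to a is

$$\ell(b|a)=\min\Big\{\frac\varepsilon4,\ \min_{j\text{ twin of }b\text{ relative to }a}(X_b-X_j)\Big\}.$$

It may be negative, and it equals ε/4 if there is no twin.

Every pair of actions a, b holds a *duel*, won by the higher score.

* If $\hat\Gamma_{ab}\ge-\tau$, the scores are X_a and X_b.
* If $\hat\Gamma_{ab}<-\tau$, the scores are X_a + ℓ(a|b) and X_b + ℓ(b|a).

Ties are broken by one uniformly random ordering of the actions. The *twin rule* σ* chooses the action that wins all its duels. If there is none, it follows σ^b.

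The rule can be computed in O(nK² + K³) operations. For K = 2 it is binomial fictitious play.

## 4 Minimax Risk

We now come to the main result. Let u₊ = max{u,0} and

$$I(x,k)=\big(\sqrt{2x}-\sqrt k\big)_+^2 .$$

Note that I(x,x/2) = x/2.

**Proposition 2** *There are absolute constants d₀, x₀, c, C > 0 such that the following holds for all K ≥ 2, d ≤ d₀ and x = nd² ≥ x₀.*

*(i) If k ≤ x/2 then*

$$R_2\le R_K\le R(\sigma^*)\le R_2\Big(1+e^{-c(x/2-k)+C\tau x}\Big).$$

*(ii) If k ≥ x/2 then*

$$e^{-I(x,k)-C\tau x}\le R_K\le R(\sigma^*)\le e^{-I(x,k)+C\tau x}.$$

The proof occupies the rest of this section.

### 4.1 Lower Bounds

Part (i) follows from monotonicity in K.

For part (ii), let x/2 ≤ k ≤ 2x first. Take independent binary payoffs, with mean 1/2 + d for one action and 1/2 for all others. Let the prior be uniform over the label of the best action. The posterior probability of label j is increasing in X_j, so choosing a largest X_j is a best response. Hence R_K is at least the probability that another action strictly exceeds the best one in the sample. Lemma 4 with α = 0 bounds this below by exp(−(ε−t)²/2 − Cτx), and (ε−t)²/2 = I(x,k).

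For k > 2x, apply this bound to ⌊e^{2x}⌋ actions and use monotonicity.

### 4.2 The Risk of the Twin Rule

The upper bound is trivial for k > 2x, so let k ≤ 2x. Fix P and its best action a. The rule errs only if a loses a duel. Define three sets of rivals, which may overlap:

$$\mathcal A_+=\{b\ne a:\Gamma_{ab}\ge-2\tau\},\qquad \mathcal A_-=\{b:-1+\vartheta<\Gamma_{ab}<0\},\qquad \mathcal A_o=\{b:\Gamma_{ab}\le-1+\vartheta\}.$$

The members of 𝒜_o are nearly opposite to a. Any two of them disagree with probability at most ϑ. If this set is nonempty, let r be a member with the highest mean.

**Step 1: two likely events.** The first event is that every entry of $\hat\Gamma-\Gamma$ is at most τ/6 in absolute value. By Hoeffding's inequality it fails with probability at most K²exp(−nτ²/72) ≤ e^{−x}.

The second event is that

$$X_a-X_j>\varepsilon/4\ \text{ for all } j\neq a\text{ with }\Gamma_{aj}\ge1-4\vartheta,\qquad X_b-X_r<\varepsilon/8\ \text{ for all } b\in\mathcal A_o. \tag{5}$$

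Each of these at most 2K conditions concerns a variable D = (Y_i − Y_{i′})/2 with Pr(D ≠ 0) ≤ 2ϑ. The condition can fail only if the sample average of D deviates from its mean by d/8 in a given direction. For |λ| ≤ 1 we have E e^{λD} ≤ exp(λED + 2ϑλ²). Taking |λ| = d/(32ϑ) bounds each failure probability by e^{−3x}. So (5) fails with probability at most 2e^{−x}.

Assume from now on that both events occur.

**Step 2: nearly opposite rivals.** Let b ∈ 𝒜_o, so that the duel uses leads. Every twin j of a relative to b has Γ_{aj} ≥ 1 − 4ϑ. Hence ℓ(a|b) = ε/4 by (5).

If b = r, then b can win only if X_r > X_a, or if X_r = X_a and the ordering favors r.

If b ≠ r, then r is a twin of b by (4). By (5), the score of b is at most X_r + 2(X_b − X_r) < X_r + ε/4. So b can win only if X_r > X_a.

All of 𝒜_o therefore contributes at most the probability that a loses a plain comparison with the single action r. By the result cited in Section 2, this is at most R₂.

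**Step 3: the remaining rivals.** A duel without leads has b ∈ 𝒜₊. A remaining duel with leads has b ∈ 𝒜₋. For b ∈ 𝒜₋ define the nonrandom sets

$$T_b=\{i\notin\{a,b\}:|\Gamma_{ai}-\Gamma_{ab}|\le\tau/2,\ \Gamma_{bi}\ge\Gamma_{ab}^2-\tau/2\},$$

$$T_b'=\{j\notin\{a,b\}:|\Gamma_{bj}-\Gamma_{ab}|\le2\tau,\ \Gamma_{aj}\ge\Gamma_{ab}^2-2\tau\}.$$

Every member of T_b is a twin of b relative to a. Every twin of a relative to b either lies in T′_b or, by (5), does not affect the lead of a. Hence

$$\ell(b|a)\le M_b:=\min\Big\{\frac\varepsilon4,\min_{i\in T_b}(X_b-X_i)\Big\},\qquad \ell(a|b)\ge M_b':=\min\Big\{\frac\varepsilon4,\min_{j\in T'_b}(X_a-X_j)\Big\}.$$

If a loses one of the remaining duels then F(Z) ≥ 0, where X = h + Z and

$$F(Z)=\max\Big\{\max_{b\in\mathcal A_+}(X_b-X_a),\ \max_{b\in\mathcal A_-}(X_b+M_b-X_a-M_b')\Big\}.$$

The function F is a maximum of at most K³ minima, each of at most K affine functions. The coefficient vectors of these functions have ℓ₁-norm at most 6. Let G be a centered normal vector with covariance Γ. Lemma 5 in Appendix B gives

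$$\Pr(F(Z)\ge0)\le e^{C\tau x}\big(\Pr(F(G)\ge-4\tau\varepsilon)+e^{-4x}\big). \tag{6}$$

**Lemma 2** *There is an absolute constant c ∈ (0,1] with the following property. Put I\* = x/2 + c(x/2 − k) if k ≤ x/2, and I\* = I(x,k) if x/2 ≤ k ≤ 2x. Then*

$$\Pr(F(G)\ge-4\tau\varepsilon)\le e^{-I^*+C\tau x}.$$

Since I\* ≤ x, Steps 1–3 and Lemma 2 yield

$$R(\sigma^*)\le R_2+e^{-I^*+C\tau x}.$$

Both upper bounds in Proposition 2 now follow from Lemma 1(ii). It remains to prove Lemma 2.

### 4.3 Proof of Lemma 2

Write G_j = ⟨v_j,N⟩, with unit vectors v_j and a standard normal vector N. In this subsection X = h + G. Put w = −G_a. Let e_j be the unit vector along the component of v_j orthogonal to v_a, or zero if that component vanishes. For b ∈ 𝒜₋ put α_b = −Γ_{ab} and β_b = (1−α_b²)^{1/2}. Then

$$v_b=-\alpha_bv_a+\beta_be_b,\qquad \beta_b^2\ge\vartheta .$$

We attach a cost to each way in which a can lose. We show first that high costs are unlikely, and then that every loss has a high cost.

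**Step 1: few rivals are ahead of all their twins.** Let U(N) be the set of b ∈ 𝒜₋ with X_b > X_i for all i ∈ T_b. We claim that

$$|U(N)|\le25/\tau^2\qquad\text{for every }N. \tag{8}$$

Split 𝒜₋ into at most 1 + 4/τ groups, within each of which α_b varies by at most τ/4. Take two members b, b′ of U(N) in the same group. We cannot have both b′ ∈ T_b and b ∈ T_{b′}. Hence Γ_{bb′} < α_bα_{b′} − τ/4, which means ⟨β_be_b, β_{b′}e_{b′}⟩ < −τ/4.

If m vectors of length at most one have pairwise inner products below −τ/4, the squared length of their sum is at most m − m(m−1)τ/4. So m ≤ 1 + 4/τ. This proves (8).

**Step 2: high costs are unlikely.** Let Π_{bj} be the projection on the span of e_b and e_j. Define

$$H(N)=\max\Big\{0,\ \max_j\langle e_j,N\rangle^2-t^2,\ \max_{b,j}|\Pi_{bj}N|^2-2t^2\Big\}.$$

A chi-square variable with one or two degrees of freedom exceeds u with probability at most e^{−u/2}. As K = e^{t²/2}, a union bound gives Pr(H > u) ≤ 2e^{−u/2} for u ≥ 0. Moreover, H is independent of w. For J₀ ≥ 0, integrating the two tails gives

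$$Ef(N)\le(1+J_0)^2,\qquad\text{where } f(N)=\exp\big(\tfrac12\min\{w^2+H(N),J_0\}\big). \tag{9}$$

Consider a rival b and a number γ that is a multiple of τε in [0, ε/√ϑ]. Put N′ = N − γe_b and q = ⟨e_b,N′⟩. Call (b,γ) *admissible* if γ = 0, or if b ∈ U(N′) and q ≥ 0. Its *cost* is

$$J=w^2+\gamma^2+2\gamma q+H(N').$$

Fix γ > 0. Shifting the normal distribution by γe_b, separately for each b, gives

$$E\sum_{b\in\mathcal A_-}1_{\{b\in U(N-\gamma e_b)\}}\,e^{\gamma\langle e_b,N\rangle-\gamma^2/2}f(N-\gamma e_b)=E\big[\,|U(N)|\,f(N)\big].$$

The shift leaves w unchanged, and the exponent equals (γ² + 2γq)/2. So an admissible pair with cost at least J₀ contributes at least e^{J₀/2} to the sum on the left.

For γ = 0 the cost does not depend on b, and (9) applies directly. There are O(1/τ) values of γ. By (8), (9) and Markov's inequality,

$$\Pr(\text{some admissible pair has } J\ge J_0)\le C\tau^{-3}(1+J_0)^2e^{-J_0/2}. \tag{10}$$

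No factor K appears here. It has been replaced by the bound (8).

**Step 3: every loss is costly.** Suppose F(G) ≥ −4τε, and let b attain the maximum in F. We find an admissible pair with

$$J\ge2I^*-C\tau x. \tag{11}$$

If the maximum is attained in the term for 𝒜₊, take γ = 0. Otherwise write α = α_b and β = β_b. Let γ be the largest positive multiple of τε with

$$\gamma\le\langle e_b,N\rangle\qquad\text{and}\qquad\gamma(\beta+\tau/\beta)<M_b,$$

and let γ = 0 if there is none. As M_b ≤ ε/4, we have γ ≤ ε/√ϑ.

For i ∈ T_b we have ⟨v_i,e_b⟩ = (Γ_{bi} + αΓ_{ai})/β ≥ −τ/β. Passing from N to N′ therefore lowers X_b − X_i by at most γ(β + τ/β). So (b,γ) is admissible. By maximality of γ, one of the following holds:

$$q<\tau\varepsilon,\qquad\text{or}\qquad q\ge0\ \text{ and }\ M_b\le\beta\gamma+O(\tau\varepsilon). \tag{12}$$

We may assume J ≤ ε², since (11) holds otherwise. Then w, γ and the components of N′ used below are all O(ε). Condition (1) gives

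$$X_b-X_a\le(1+\alpha)w+\beta(q+\gamma)-\varepsilon. \tag{13}$$

Next, either M′_b = ε/4, or −M′_b ≤ G_j − G_a − ε for some j ∈ T′_b. In the latter case write

$$v_j=\psi v_a+\zeta e_b+\kappa e',$$

where κ ≥ 0 and e′ is a unit vector (or zero) in the span of e_b and e_j that is orthogonal to e_b. Put p = ⟨e′,N′⟩, z = ⟨e_j,N′⟩ and χ = min{1,(1−ψ)/β²}.

The definition of T′_b gives ψ ≥ α² − 2τ and Γ_{bj} = −α + O(τ). Therefore

$$1-\psi=\chi\beta^2+O(\tau),\qquad\zeta=\frac{\Gamma_{bj}+\alpha\psi}{\beta}=-\chi\alpha\beta+O(\tau),\qquad\kappa\le\sqrt{1-\Gamma_{bj}^2}=\beta+O(\tau).$$

Now G_j − G_a = (1−ψ)w + ζγ + (ζq + κp), and ζq + κp = (1−ψ²)^{1/2}z. Hence

$$G_j-G_a\le\chi\beta(\beta w-\alpha\gamma)+\min\{|z|,\ \beta|p|-\chi\alpha\beta q\}+O(\tau\varepsilon). \tag{14}$$

Where no j is involved, set p = z = 0. With H = H(N′), the definition of H gives

$$q^2\le t^2+H,\qquad z^2\le t^2+H,\qquad q^2+p^2\le2t^2+H. \tag{15}$$

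We conclude that one of the following holds, up to an additive error O(τε):

$$\begin{aligned}
\text{(a)}&& 2\varepsilon&\le2w_++2q_+,\\
\text{(b)}&& \varepsilon&\le(1+\alpha)w+\beta\gamma,\\
\text{(c)}&& \tfrac54\varepsilon&\le(1+\alpha)w+\beta q+2\beta\gamma,\\
\text{(d)}&& \tfrac74\varepsilon&\le(1+\alpha)w+\beta\gamma+\chi\beta(\beta w-\alpha\gamma)+|z|,\\
\text{(e)}&& 2\varepsilon&\le(1+\alpha)w+\beta q+2\beta\gamma+\chi\beta(\beta w-\alpha\gamma)+\min\{|z|,\beta|p|-\chi\alpha\beta q\}.
\end{aligned}$$

Case (a) is the term for 𝒜₊, where G_b − G_a = (1−Γ_{ab})w + (1−Γ_{ab}²)^{1/2}q. The other four cases come from inserting (13) and (14) into X_b + M_b − X_a − M′_b ≥ −4τε:

* Cases (b) and (d) use the first alternative in (12), together with M_b ≤ ε/4.
* Cases (c) and (e) use the second alternative, so q ≥ 0 there.
* In (b) and (c) we have M′_b = ε/4. In (d) and (e) we use (14).

Measure lengths in units of max{t, ε/2}, and measure H and J in the square of this unit. Lemma 6 in Appendix C then gives J ≥ (ε−1)² + c(1−t²) − Cτ. In the original units this is (11).

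Finally apply (10) with J₀ = (2I\* − Cτx)₊. The factor in front of the exponential is polynomial in x. It is absorbed in e^{Cτx} because τx ≥ √x. This proves Lemma 2, and with it Proposition 2. ■

## 5 The Cost of Additional Actions

The first consequence follows at once from Proposition 2 and Lemma 1(ii).

**Corollary 1** *Let d → 0 and nd² → ∞, with K varying arbitrarily.*

*(i) If lim sup k/x < 1/2, then R_K/R₂ → 1 and R(σ\*)/R_K → 1.*

*(ii) If lim inf k/x > 1/2, then R_K/R₂ → ∞.*

Next we settle the status of fictitious play.

**Corollary 2** *If K ≥ 3, d ≤ d₀ and nd² ≥ C log(K/d), then binomial fictitious play does not attain minimax risk. The same holds for fictitious play when payoffs are known to be binary.*

**Proof.** For C large and d₀ small we have k ≤ x/4, and Proposition 2(i) gives R(σ\*) ≤ (1 + e^{−cx})R₂ < (1 + d²/200)R₂. Now apply Proposition 1(ii). ■

Let N_K(d,δ) be the smallest n with R_K(n,d) ≤ δ. Let N_K^b(d,δ) be the smallest n with R(σ^b) ≤ δ.

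**Corollary 3** *(i) For each η > 0 there are d_η, C_η > 0 such that, whenever d ≤ d_η and δ ≤ min{K^{−1−η}, d^{C_η}},*

$$N_2(d,\delta)\le N_K(d,\delta)\le N_2(d,\delta)+2 .$$

*(ii) Fix ρ > 0 and let δ = K^{−ρ}. As K → ∞ and d → 0,*

$$\frac{d^2N_K}{\log K}\to\frac12\Big(\sqrt\rho+\sqrt{\max\{\rho,1\}}\Big)^2,\qquad\frac{d^2N_K^b}{\log K}\to\frac12\Big(\sqrt\rho+\sqrt{\rho+1}\Big)^2 .$$

**Proof.** Part (i). Let n = N₂(d,δ). As δ is small, Lemma 1(ii) and monotonicity in n imply that x ≥ x₀ and log(1/δ) ≤ (1/2 + Cτ)x. Hence x ≥ C_η log(1/d). If d_η is small, then τ is small and k ≤ (1/2 − η′)x, with η′ > 0 depending only on η.

For C_η large, Proposition 2(i) and Lemma 1(i) now give

$$R_K(n+2,d)\le(1+d^2)R_2(n+2,d)\le(1+d^2)(1-d^2)R_2(n,d)\le\delta .$$

Part (ii). If x/k → u > 0, Proposition 2 shows that −(log R_K)/k tends to min{u/2, (√(2u)−1)₊²}. For u ≥ 1/2, Proposition 1 shows that −(log R(σ^b))/k tends to (2u−1)²/(8u). Both convergences are uniform for u in compact sets, and both limits are strictly increasing for u ≥ 1/2. Setting them equal to ρ gives the two formulae. Samples with x < k/2 do not suffice for σ^b because R(σ^b) ≥ R_K. ■

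At δ = 1/K the two limits are 2 and (1+√2)²/2 ≈ 2.91. This is the 46% mentioned in the introduction.

## 6 Conclusion

For small d and large nd², unrestricted dependence produces only two kinds of hard problem. One consists of two actions with opposite payoffs. The other consists of K independent actions. To first order in the exponent, no other form of dependence is worse than the harder of these two. Below the threshold log K = nd²/2, the pair of opposite actions determines the minimax risk up to a factor that tends to one.

Fictitious play is vulnerable to a combination of the two: many similar rivals, all negatively related to the best action. Such a crowd leaves a trace in the data, because its luckiest member is not far ahead of the rest. The twin rule uses this trace.

Unlike binomial fictitious play with two actions, the twin rule is designed for one loss function and needs to know d. We do not know whether it is ex-ante improving. Its constants were chosen to keep the proof short, and better ones would be needed for applications. Exact values in small samples, and minimax regret for three or more dependent actions, are not settled here.

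## A Lower Bounds on Tails

**Lemma 3** *Let W¹,…,Wⁿ be independent with mean zero, variance s² > 0 and |W^r| ≤ 2. Let u ≥ 0 and assume θ := (u+3)/(s√n) ≤ 1/4. Then*

$$\Pr\Big(\sum_rW^r\ge us\sqrt n\Big)\ge\exp\big(-u^2/2-C(1+u+\theta u^2)\big).$$

**Proof.** Consider the measure with density ∏(1 + θW^r). Under it the sum has mean (u+3)s√n and variance at most 3ns²/2. So the event has probability at least 5/6.

Under the same measure, the logarithm of the density has mean at most (u+3)²(1/2 + Cθ) and variance at most C(u+3)². With probability at least 5/6 it is therefore at most (u+3)²(1/2 + Cθ) + C(u+3). Changing measure on the intersection of the two events proves the claim. ■

For α ∈ [0,1) define a binary distribution P_α as follows. Let ξ, η₂,…,η_K be independent signs with Eξ = 2d/(1+α) and Eη_j = α. Put Y₁ = ξ and Y_j = −ξη_j for j ≥ 2, with payoffs (1+Y_j)/2. Then action 1 satisfies (1) with equality. For α = 0 the actions are independent.

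**Lemma 4** *Let β = (1−α²)^{1/2}. Assume t ≤ ε and t/ε ≤ β ≤ 2t/ε. Then under P_α,*

$$\Pr\Big(\max_{j\ge2}X_j>X_1\Big)\ge\exp\Big(-\frac{(\varepsilon-\beta t)^2}{2(1+\alpha)^2}-C\tau x\Big).$$

**Proof.** Put W_j^r = Y_j^r + αξ^r. Given the ξ^r, these variables are independent, with mean zero and variance β². Moreover

$$X_j-X_1=n^{-1/2}\sum_rW_j^r-(1+\alpha)X_1 .$$

Let t′ ≥ 0 satisfy t′² = (t² − C₁τx)₊, where C₁ is a large constant. Lemma 3 applies with u = t′ and θ ≤ 8d.

If t′ > 0, each j ≥ 2 has conditional probability at least 1/(K−1) that n^{−1/2}Σ_r W_j^r ≥ βt′. So some j succeeds with probability at least 1 − 1/e. If t′ = 0, a single j succeeds with probability at least c.

Further, β(t − t′) ≤ C₁βτx/t ≤ Cτε. As (1+α)X₁ has mean ε, a second application of Lemma 3 shows that (1+α)X₁ < βt′ has at least the stated probability. Multiplying the two bounds completes the proof. ■

## B Passing to Normal Variables

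**Lemma 5** *Let k ≤ 2x and F = max_u min_i f_{ui}, with at most K³ indices u and at most K indices i for each u. Assume that each f_{ui} is affine, with a coefficient vector of ℓ₁-norm at most 6. Then (6) holds.*

**Proof.** Put Λ = ε/τ² and

$$\Psi=\Big(\sum_u\Big(1+\sum_ie^{-\Lambda f_{ui}}\Big)^{-1}\Big)^{\tau}.$$

This function has three properties:

* Ψ ≥ (1+K)^{−τ} where F ≥ 0;
* Ψ ≤ K^{3τ} everywhere;
* Ψ ≤ K^{3τ}e^{−4x} where F < −τε.

Let ‖∇^mΨ‖₁ be the sum of the absolute values of all partial derivatives of order m. Then

$$\|\nabla^m\Psi\|_1\le C\Lambda^m\Psi,\qquad m=1,\dots,4. \tag{16}$$

Indeed, such bounds hold for exp(−Λf_{ui}) and for positive constants. They pass to sums without loss. By the chain rule they pass to powers in [−1,1], at the price of an absolute factor.

Let G⁰ be centered normal with the covariance Σ of Y, and put Ψ_s(z) = EΨ(z + √s G⁰). Each Ψ_s inherits (16). We have ∂_sΨ_s = ½ tr(Σ∇²Ψ_s) and |Σ_{ij}| ≤ 1. Hence |∂_sΨ_s| ≤ CΛ²Ψ_s and |∂²_sΨ_s| ≤ CΛ⁴Ψ_s.

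Let D = (Y − EY)/√n. Its coordinates are at most 2/√n in absolute value, and Λ/√n ≤ 2. By Taylor's theorem, both EΨ_s(z + D) and Ψ_{s+1/n}(z) equal

$$\Psi_s(z)+\frac1{2n}\operatorname{tr}\big(\Sigma\nabla^2\Psi_s(z)\big)+O(\Lambda^3n^{-3/2})\Psi_s(z).$$

Also Ψ_s ≤ CΨ_{s+1/n}. It follows that EΨ_s(z + D) ≤ exp(CΛ³n^{−3/2})Ψ_{s+1/n}(z). Applying this n times gives

$$E\Psi(Z)\le e^{C\Lambda^3/\sqrt n}\,E\Psi(G^0),\qquad \Lambda^3/\sqrt n=8xd/\tau^6\le8\tau x .$$

The three properties of Ψ now yield

$$\Pr(F(Z)\ge0)\le e^{C\tau x}\big(\Pr(F(G^0)\ge-\tau\varepsilon)+e^{-4x}\big).$$

Finally, G has the distribution of G⁰ + g·EY, where g is an independent standard normal variable. With probability above 1/2 we have |g| ≤ 1. Adding g·EY then changes F by at most 6 ≤ 3τε. This proves (6). ■

## C An Elementary Inequality

**Lemma 6** *Let 0 ≤ t ≤ 1 and 1 ≤ ε ≤ 2, with t = 1 or ε = 2. Let 0 ≤ α ≤ 1−ϑ, β = (1−α²)^{1/2} and χ ∈ [0,1]. Let w, q, p, z be real and γ, H ≥ 0. Assume γq ≥ 0 and (15), and put J = w² + γ² + 2γq + H.*

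*Suppose that one of (a)–(e) holds up to an additive error η ∈ [0,1], with q ≥ 0 in cases (c) and (e). Then*

$$J\ge(\varepsilon-1)^2+c(1-t^2)-C\eta .$$

**Proof.** In case (b) the right side is at most √((2+2α)J). So J ≥ (1 + ϑ/2)ε²/4 − Cη. This suffices because ε/2 ≥ ε − 1.

In the other cases write the inequality as λε ≤ V + η, with λ = 2, 5/4, 7/4 and 2 respectively. In (e), replace the minimum by its first entry if q ≤ 1−α and by its second entry otherwise. This can only increase V.

Then V = A + L, where A is positively homogeneous of degree one in (w,γ) and L does not depend on (w,γ). We claim that, for all w and all γ ≥ 0 with γq ≥ 0,

$$V\le2\lambda-1+J-c(1-t^2),\qquad L\le\lambda+H. \tag{17}$$

*The claim implies the lemma.* If ε = 2, the first inequality in (17) gives the result at once.

Let t = 1. We may assume J ≤ 1, since otherwise J ≥ (ε−1)². Take any s ∈ (0,1] with s² ≥ J, and write V = s(A/s + L) + (1−s)L. Apply (17) at (w/s, γ/s). Using γq ≥ 0 and s ≤ 1, we obtain

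$$V\le s\Big(2\lambda-1+\frac{J-H}{s^2}+H\Big)+(1-s)(\lambda+H)\le\lambda+s(\lambda-1)+\frac Js\le\lambda(1+s).$$

Thus √J ≥ ε − 1 − η, as required.

*Proof of (17).* The bound on L follows from (15) and the inequality |u| ≤ (1+u²)/2. For the bound on V we use

$$mw-w^2\le m^2/4,\qquad 2m\gamma-\gamma^2-2\gamma q\le(m-q)_+^2 .$$

We also use

$$(1+\alpha)^2/4+\beta\le\tfrac32-c. \tag{18}$$

To see (18), note that the left side is at most 1/4 + 3α/4 + β ≤ 3/2. The first step is an equality only at α ∈ {0,1} and the second only at α = 3/5. Compactness gives the constant c.

Case (a). We have V ≤ 2 + w² + q² ≤ 3 + J − (1−t²).

Case (c). We have V − J ≤ (1+α)²/4 + (β−q)₊² + βq − H. If q ≤ β, then (β−q)² + βq ≤ β. If q > β, then βq − H ≤ β by (15). Now apply (18).

Case (d). The squares of the coefficients of w and γ add up to

$$2+2\alpha+(2\chi+\chi^2)\beta^2\le5+2\alpha-3\alpha^2\le16/3 .$$

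So V − J ≤ 4/3 + |z| − H ≤ 7/3 < 5/2.

Case (e). Since V is affine in χ, it suffices to treat χ = 0 and χ = 1. By (15),

$$|z|\le\frac{1+t^2+H}2,\qquad|p|\le\frac{1+2t^2-q^2+H}2 .$$

Let χ = 0. If q ≤ 1−α, then q ≤ β, and the computation for (c) gives V − J ≤ 3/2 + 1. If q > 1−α, then (β−q)₊ ≤ α + β − 1 ≤ √2 − 1 and q + (3−q²)/2 ≤ 2. So V − J ≤ (1+α)²/4 + 1/4 + 2β ≤ 11/4.

Let χ = 1. The coefficients of w and γ are m = (1+α)(2−α) and 2B, where B = β(1−α/2). We have 1−α ≤ B ≤ 1 and

$$m^2/4+B^2=2-(3\alpha^2-\alpha^3)/2\le2-\alpha^2 .$$

If q ≤ 1−α, then

$$V-J\le2-\alpha^2+q\big(q-\beta(1-\alpha)\big)+\frac{1+t^2}2\le3-\frac{1-t^2}2,$$

because q(q − β(1−α)) ≤ 1 − β ≤ α².

If q > 1−α, then V − J ≤ 2 − α² + φ(q) − β(1−t²), where

$$\varphi(q)=(B-q)_+^2-B^2+\beta(1-\alpha)q+\beta(3-q^2)/2 .$$

This function is decreasing for q ≥ B. For 1−α ≤ q ≤ B it satisfies

$$\varphi(q)=(1-\beta)q^2+\beta\big(1+(1-q)^2/2\big)\le1+\alpha^2/2 .$$

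Hence V − J ≤ 3 − α²/2 − β(1−t²) ≤ 3 − (1−t²)/2. This proves (17). ■
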